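\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{Knowledge vs. Agenda\\ \large How Many Attack Relations Does Duality Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Knowledge vs. Agenda}
\institute{}
\maketitle

\begin{abstract}
Wang and Fujieda turn an epistemic Kripke model into an argument Kripke model and back. They show that knowledge of literals survives, and suggest adding attack relations for compound formulae in order to preserve more. We count the relations that must be added when there are $n$ atoms and the added formulae are fixed before the model is given. With at least two agents and $n\ge4$, preserving all formulae of modal depth one takes exactly $2^n$ relations, even if the added formulae have arbitrary depth. With one agent the optimum is $(1+o(1))2^n/\log_23$. For knowledge of $k$-literal clauses, with $k\ge2$ fixed, it is $(1+o(1))\binom nk/\log_23$ for one agent and $(4^k/\binom{2k}{k}+o(1))\binom nk$ for infinitely many; in between, we determine it up to a constant factor. Finally, for finitely many agents, say $r$, no isomorphism-invariant replacement of the reverse generation preserves depth one with fewer than $\frac r{r+1}(2^n-2)$ added relations.
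\end{abstract}

\section{Introduction}

A physical measurement reveals only as much as the instrument has dials for, and information theory tells us how many dials a given task requires \cite{CT}. A debate can also be viewed as an instrument. It measures what the participants know, and its dials are the topics on which one argument may attack another.

Wang and Fujieda \cite{WF} make this view precise by connecting epistemic logic \cite{MH} with argumentation theory \cite{Dung}. They generate an argument Kripke model from an epistemic one, with one attack relation per atom, and then generate an epistemic model back by means of ultrafilters. Their Duality Theorem states that this round trip preserves a formula if its modalities are applied only to literals. Knowledge of $p\to q$ is not covered. They attribute the restriction to the shortage of attack relations and propose to add more \cite[Sect.~7.2]{WF}, without giving a construction or a bound.

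Adding variables is a familiar remedy in the neighbouring theory of knowledge structures, where every finite S5 model can be represented with fresh observable variables \cite{Su,BEGS}. There, however, the variables are tailored to one model. A duality theorem needs a single list of topics that serves all models at once. We call such a list an \emph{agenda}.

In this paper we determine how long an agenda has to be. There are $n$ atoms, which are not counted, and a topic may be any epistemic formula. The least number of topics is as follows, where $k\ge2$ is fixed, $n\to\infty$, and $\kappa_k=4^k/\binom{2k}{k}$.
\[
\begin{array}{l|c|c}
\text{agents}&\text{all formulae of depth one}&\text{knowledge of $k$-clauses}\\\hline
\text{one}&(1+o(1))\,2^n/\log_23&(1+o(1))\binom nk/\log_23\\
2\le r<\infty&2^n\quad(n\ge4)&\ \text{from }\binom nk\text{ to }\bigl(\min\{\tfrac r{\log_23},\kappa_k\}+o(1)\bigr)\binom nk\\
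\text{infinitely many}&2^n\quad(n\ge4)&(\kappa_k+o(1))\binom nk
\end{array}
\]
Depth one is the natural target. For one agent it covers the whole language, and for several agents no agenda preserves all formulae of depth two (Subsection~\ref{sub.high}).

The constant $\log_23$ has a simple origin: an agent may know a topic, know its negation, or know neither. It is less obvious that all three states can be used to capacity. The round trip cannot detect ignorance in any single world, so the information must be certified by truth values alone. We construct a code that achieves this. We also show that once a second agent is present, the saving at depth one disappears entirely.

The rest of the paper proceeds as follows. Section~\ref{sec.pre} describes the round trip in terms of subcubes. Section~\ref{sec.low} derives lower bounds from this description, and Section~\ref{sec.up} constructs agendas. Section~\ref{sec.exa} gives an example. Section~\ref{sec.main} assembles the main theorem and proves a lower bound that does not depend on the reverse generation. Sections~\ref{sec.dis} and~\ref{sec.con} discuss limits and what remains open.

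\section{Preliminaries}\label{sec.pre}

Let $P$ be a set of $n$ atoms and $I$ a set of $r\ge1$ agents, possibly infinite. Epistemic formulae are built from $P$ by $\neg$, $\land$ and $\K_i$ for $i\in I$. They are interpreted as usual in models $\M=(S,E,F)$, where each $E(i)$ is an equivalence relation, with classes $[s]_i$, and $F(p)\subseteq S$.

A \emph{valuation} is an element of $\{0,1\}^P$. For a total or partial valuation $v$, let $\hat v$ be the conjunction of literals describing it. A \emph{$k$-clause} is a disjunction of literals on $k$ distinct atoms. A formula has \emph{depth one} if it is a Boolean combination of atoms and formulae $\K_i\beta$ with $\beta$ propositional.

\begin{definition}[Agenda]
An agenda is a finite set $T$ of epistemic formulae, called topics. We write $T^+$ for the disjoint union of $P$ and $T$.
\end{definition}

The next definition is that of \cite{WF}, with attack relations indexed by $T^+$ instead of $P$.

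\begin{definition}[Round Trip]
Given $T$, $\M$ and $s\in S$, the argument model $\N_g=(\W,A,G)$ is defined as follows.
\begin{itemize}
\item $\W$ is the set of nonempty subsets of $S$. The current argument is $\{s\}$.
\item For $\theta\in T^+$, $(U,V)\in A(\theta)$ (``$V$ attacks $U$ on $\theta$'') iff some world of $U$ disagrees on $\theta$ with every world of $V$.
\item $G(i)=\{U\in\W\mid[s]_i\subseteq U\}$.
\end{itemize}
Put $U\le V$ iff, on every $\theta\in T^+$, $U$ attacks every argument that $V$ attacks. A filter is a nonempty, upward closed, downward directed subset of $\W$. An ultrafilter is a filter other than $\W$ that lies in no larger filter. If ultrafilters exist, $\N_g$ is nontrivial, and $\M_{gg}=(S',E',F')$ is defined as follows.
\begin{itemize}
\item $S'$ is the set of ultrafilters.
\item $(\U,\V)\in E'(i)$ iff $\U\cap G(i)=\V\cap G(i)$.
\item Let $F_0(p)=\{\U\mid\exists U\in\U\ \forall V\in\U\,(V\le U\to(V,\{s\})\notin A(p))\}$. Then $F'(p)$ is $F_0(p)$ if $s\in F(p)$, and its complement otherwise.
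\end{itemize}
\end{definition}

\begin{remark}
In \cite{WF}, atoms are first replaced by their negations where necessary, so that all are true at $s$. The last item undoes this renaming. We need it because the agenda is fixed before $s$ is known.
\end{remark}

\begin{definition}[Preservation]
Let $\tau(t)=\{U\mid\{t\}\le U\}$. An agenda preserves $\varphi$ if $\M,s\vDash\varphi\iff\M_{gg},\tau(s)\vDash\varphi$ whenever $\N_g$ is nontrivial. It preserves knowledge of a set $\Delta$ of propositional formulae if it preserves $\K_i\beta$ for all $i\in I$ and $\beta\in\Delta$.
\end{definition}

We identify a word over $\{0,1,*\}$ with the subcube of all its completions. The \emph{label} $\lambda(t)\in\{0,1\}^{T^+}$ of a world $t$ lists the truth values of the atoms and topics at $t$. For $U\in\W$, let $c(U)$ be the smallest subcube containing the labels of the worlds in $U$. Then
\begin{equation}\label{eq.att}
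(U,V)\in A(\theta)\iff c(V)_\theta\ne*\text{ and }c(U)_\theta\ne c(V)_\theta.
\end{equation}

\begin{lemma}\label{lem.nf}
$\N_g$ is nontrivial iff at least two labels occur in $\M$. In that case the worlds of $\M_{gg}$ are the sets $\tau(t)$ with $t\in S$, each $\tau(t)$ satisfies the same atoms as $t$, and
\[(\tau(s),\tau(t))\in E'(i)\iff\lambda(t)\in c([s]_i).\]
\end{lemma}

\begin{proof}
If $c(U)\subseteq c(V)$, then $U\le V$ by \eqref{eq.att}. Otherwise \eqref{eq.att} shows that $V$ attacks $U$ on some $\theta$. Since $U$ does not attack itself, $U\nleq V$. Hence $U\le V$ iff $c(U)\subseteq c(V)$, and $\tau(t)=\{U\mid\lambda(t)\in c(U)\}$.

There are finitely many subcubes, so every filter has a least member $U$, and is contained in the filter $\tau(t)$ for any $t\in U$. Also $\tau(t)\subseteq\tau(t')$ forces $\lambda(t)=\lambda(t')$. Thus the maximal filters are exactly the $\tau(t)$. They differ from $\W$ iff two labels occur.

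Next, $(V,\{s\})\notin A(p)$ says that all worlds of $V$ agree with $s$ on $p$. If $\tau(t)\in F_0(p)$, take $V=\{t\}$ to see that $t$ agrees with $s$ on $p$. For the converse take $U=\{t\}$. This gives the claim about atoms.

Finally $G(i)\subseteq\tau(s)$. So $(\tau(s),\tau(t))\in E'(i)$ iff $G(i)\subseteq\tau(t)$, which holds iff $[s]_i\in\tau(t)$. \qed
\end{proof}

\begin{corollary}\label{cor.crit}
For propositional $\beta$, an agenda preserves $\K_i\beta$ iff the following holds in every model: if $\beta$ is true throughout an $i$-class $Z$, then $\beta$ is true at every world $t$ with $\lambda(t)\in c(Z)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem.nf}, $\K_i\beta$ holds at $\tau(s)$ iff $\beta$ holds at every $t$ with $\lambda(t)\in c([s]_i)$, and these worlds include $[s]_i$. If only one label occurs, the condition is automatic. \qed
\end{proof}

In particular, adding topics never destroys the preservation of $\K_i\beta$. Moreover, preserving depth one is the same as preserving knowledge of all propositional formulae. From now on $2\le k\le n$.

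\section{From Agendas to Subcubes}\label{sec.low}

An agenda assigns a subcube to each state of knowledge, and different states need different subcubes. With two agents there is a second constraint: states that can occur at a common world need intersecting subcubes. Modal topics may take different values in different models, so we put all the states to be compared into one model.

\begin{definition}[Test Family and Test Model]
A test family for $\Delta$ is a family $\X$ of sets of valuations such that every atom takes both values on every member, and for any two distinct members some $\beta\in\Delta$ is true throughout exactly one of them.

The worlds of the test model $\M_\X$ are the pairs $(\vec X,j)$, where $\vec X=(X_i)_{i\in I}\in\X^I$ has nonempty intersection and $1\le j\le2^n$. For each $\vec X$, list the members of $\bigcap_iX_i$ in a sequence of length $2^n$, with repetitions if needed, and give $(\vec X,j)$ the $j$-th valuation. Agent $i$ relates two worlds iff they have the same component $X_i$.
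\end{definition}

Write $Z_i(X)$ for the $i$-class with $X_i=X$. The valuations occurring in it are exactly those in $X$, as the constant tuple shows. Hence $c(Z_i(X))$ has $*$ at every atom. Let $\omega_i(X)\in\{0,1,*\}^T$ be its remaining part.

\begin{lemma}\label{lem.test}
Suppose that $T$ preserves knowledge of $\Delta$, and let $\X$ be a test family for $\Delta$. Then each $\omega_i$ is injective. If $a\ne b$ are agents and $X\cap Y\ne\emptyset$, then on no topic does one of $\omega_a(X),\omega_b(Y)$ have $0$ and the other $1$.
\end{lemma}

\begin{proof}
If $\omega_i(X)=\omega_i(X')$, then every world of either class has its label in the subcube of the other. By Corollary~\ref{cor.crit}, the same members of $\Delta$ hold throughout $X$ and throughout $X'$. So $X=X'$.

For the second claim, take $X_b=Y$ and $X_i=X$ for $i\ne b$. This gives a world in $Z_a(X)\cap Z_b(Y)$, whose label lies in both subcubes. \qed
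\end{proof}

Let $\mathbf0$ and $\mathbf1$ be the constant valuations. We use two test families repeatedly.
\begin{itemize}
\item $\X_{\rm all}$ consists of the $2^{2^n-2}$ sets containing both $\mathbf0$ and $\mathbf1$. It is a test family for all propositional formulae.
\item $\X_k$ consists of the sets $X_{\mathcal H}$ of valuations satisfying $\bigwedge_{C\in\mathcal H}\bigvee C$, where $\mathcal H$ ranges over the families of $k$-subsets of $P$. Each $X_{\mathcal H}$ contains $\mathbf1$ and all valuations with just one false atom. It contains the valuation that is false exactly on a $k$-set $C$ iff $C\notin\mathcal H$. So $\X_k$ is a test family for $k$-clauses, of size $2^{\binom nk}$.
\end{itemize}

\begin{proposition}\label{pro.count}
If $T$ preserves depth one, then $|T|\log_23\ge2^n-2$. If $T$ preserves knowledge of $k$-clauses, then $|T|\log_23\ge\binom nk$, and for $r\ge2$ even $|T|\ge\binom nk$.
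\end{proposition}

\begin{proof}
Injectivity gives $3^{|T|}\ge|\X|$, which proves the first two bounds.

Any two members of $\X_k$ intersect. So if one of $\omega_a,\omega_b$ takes both values $0$ and $1$ on a topic, the other is constantly $*$ there. Otherwise each takes at most two values. In either case $(\omega_a(X),\omega_b(Y))$ takes at most four values on that topic. Hence $4^{|T|}\ge|\X_k|^2$. \qed
\end{proof}

For an exact bound at depth one we need a family containing more than half of all sets of valuations. Such a family has disjoint members. They are rare, however, and entropy lets us control their effect.

\begin{proposition}\label{pro.exact}
If $r\ge2$, $n\ge4$ and $T$ preserves depth one, then $|T|\ge2^n$.
\end{proposition}

\begin{proof}
Let $\X$ consist of the sets of at least five valuations on which every atom takes both values. This is a test family. Among all sets of valuations, the proportion with at most four elements is at most $2517/2^{16}$. The proportion on which some atom is constant is at most $2n\cdot2^{-2^{n-1}}\le1/32$. Therefore $|\X|>2^{2^n-1}$.

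Let $Y$ be uniformly random in $\X$. For any fixed $X\in\X$,
\begin{equation}\label{eq.miss}
\Pr[Y\cap X=\emptyset]\le2^{-|X|}\le1/32.
\end{equation}
Indeed, $\X$ is closed under supersets. So each member disjoint from $X$ gives $2^{|X|}$ members by adding a subset of $X$, and no member is obtained twice.

Fix agents $a\ne b$, and let $H_i^\theta$ be the entropy in bits of $\omega_i(Y)_\theta$. We claim that $H_a^\theta+H_b^\theta\le2$. This is clear if both variables take at most two values. Otherwise, by symmetry, there are $X_0,X_1\in\X$ with $\omega_a(X_0)_\theta=0$ and $\omega_a(X_1)_\theta=1$. By Lemma~\ref{lem.test}, $\omega_b(Y)_\theta\ne*$ only if $Y$ is disjoint from $X_0$ or from $X_1$. By \eqref{eq.miss} this has probability at most $1/16$. With $h_2$ the binary entropy function, we get
\[H_b^\theta\le h_2(1/16)+1/16<0.4,\qquad H_a^\theta\le\log_23<1.6.\]
This proves the claim. By injectivity and subadditivity of entropy,
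\[2\log_2|\X|\le\sum_{\theta\in T}(H_a^\theta+H_b^\theta)\le2|T|.\]
Thus $|T|>2^n-1$. \qed
\end{proof}

If the topics never mention the knowledge of some agent, more is needed. The proof is an instance of the rectangle covering method \cite{FKPT}.

\begin{proposition}\label{pro.prop}
If $T$ preserves knowledge of $k$-clauses and $\K_a$ occurs in no topic, for some agent $a$, then $|T|\ge\kappa_k\binom nk$.
\end{proposition}

\begin{proof}
For a $k$-clause $\beta$, consider the model whose worlds are the $2^n$ valuations. Those satisfying $\beta$ form one $a$-class, and all other classes of all agents are singletons. Here each topic is equivalent to the formula obtained by erasing its modalities. So each $\theta\in T^+$ splits the valuations into two \emph{sides} that do not depend on $\beta$.

Let $v$ falsify $\beta$. By Corollary~\ref{cor.crit}, some $\theta\in T^+$ is constant on the valuations satisfying $\beta$ and has the opposite value at $v$. Thus $\theta$ has a side $Y\ni v$ throughout which $\beta$ is false. Say that $\theta$ \emph{serves} $(\beta,v)$. Since $|Y|\le2^{n-k}<2^{n-1}$, $\theta$ is not an atom, and $Y$ is its strictly smaller side.

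Suppose exactly $j$ atoms are constant on $Y$. Then $|Y|\le2^{n-j}$, and exactly $\binom jk$ clauses are false throughout $Y$. So $\theta$ serves at most $2^n\binom jk2^{-j}$ pairs. For $j\ge k$, the ratio of consecutive terms of $\binom jk2^{-j}$ is $\frac{j+1}{2(j+1-k)}$. Hence the maximum is attained at $j=2k-1$ and $j=2k$, and equals $1/\kappa_k$. All $2^n\binom nk$ pairs must be served. \qed
\end{proof}

\section{From Subcubes to Agendas}\label{sec.up}

The direct way to preserve knowledge about a set of atoms is to debate every possible outcome on that set.

\begin{proposition}\label{pro.block}
Let $\mathcal B$ be a family of nonempty subsets of $P$. The agenda $\{\hat u\mid B\in\mathcal B,\ u\in\{0,1\}^B\}$ preserves $\K_i\beta$ whenever $\beta$ is propositional and all its atoms lie in one member of $\mathcal B$.
\end{proposition}

\begin{proof}
Suppose that the atoms of $\beta$ lie in $B$, and that $\beta$ holds throughout $Z$ but fails at $t$. The topic describing $t$ on $B$ is true at $t$ and false throughout $Z$. So $\lambda(t)\notin c(Z)$. \qed
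\end{proof}

A single agent can do better by debating her own state of knowledge. Her state will be stored as a subcube, which has room for $\log_23$ bits per topic. But Corollary~\ref{cor.crit} only asks whether a \emph{vertex} belongs to the subcube, and a vertex has just one bit per topic. No vertex can identify the whole state. Our plan is to let each vertex certify the small part of the state that concerns its own world.

The first ingredient is a large family of subcubes, each determined by a few distinguished vertices. Selecting a vertex of a subcube by a random code is an idea from coding for defective memories \cite{KT}.

\begin{lemma}\label{lem.inner}
Let $g\ge1$ and $\ell=\lceil\log_2g\rceil+2$. There are sets $R_1,\dots,R_\ell\subseteq\{0,1\}^g$ and a family $\Q$ of at least $3^{g-\ell}/(2g+2)$ subcubes with the following properties. Each $Q\in\Q$ meets each $R_\nu$ in exactly one vertex $f_\nu(Q)$, and $Q$ is the smallest subcube containing $f_1(Q),\dots,f_\ell(Q)$.
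\end{lemma}

\begin{proof}
Choose $d$ such that at least $3^g/(g+1)$ subcubes have dimension $d$. Put each vertex into each $R_\nu$ independently with probability $2^{-d}$. A subcube $Q$ of dimension $d$ meets $R_\nu$ exactly once with probability $(1-2^{-d})^{2^d-1}\ge1/3$.

Given that this happens for all $\nu$, the $\ell$ vertices are independent and uniform in $Q$. The probability that they all agree on some free coordinate of $Q$ is then at most $d\,2^{1-\ell}\le1/2$. So $Q$ has the required properties with probability at least $3^{-\ell}/2$. Now take expectations. \qed
\end{proof}

We will concatenate many such subcubes. A vertex of the product can show only one of the $\ell$ distinguished vertices of each factor. To recover all $\ell$ for selected factors, we use parity checks with disjoint recovery sets. This is the idea of batch codes \cite{IKOS}, and in particular of their construction from graphs without short cycles \cite{DGRS}. We need a coloured variant that handles linearly many requests. Write $[m]=\{1,\dots,m\}$.

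\begin{lemma}\label{lem.batch}
For $\ell\ge1$ and $0<\delta\le1$ there is $\eta>0$ such that, for every $m$, there is an indexed family of $3\ell\lceil\delta m\rceil$ subsets of $[m]$, called checks, each with a colour in $[\ell]$, having the following property. For every $J\subseteq[m]$ with $|J|\le\eta m$, one can choose a check $\gamma(u,\nu)\ni u$ of colour $\nu$ for each $(u,\nu)\in J\times[\ell]$ so that the sets $\gamma(u,\nu)\setminus\{u\}$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Take $3\ell$ groups of $\lceil\delta m\rceil$ checks, three groups for each colour. Each $u\in[m]$ joins one check of each group, uniformly and independently. The incidence graph between $[m]$ and the checks has at most $(1+3\ell)m$ vertices.

Fix a set of $j\le\delta m$ vertices. Its elements in $[m]$ make at most $3\ell j$ choices, each of which lands in the set with probability at most $j/(\delta m)$. Hence the probability that some $j$-set spans at least $1.05j$ edges is at most
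\[
\Bigl(\frac{3(1+3\ell)m}{j}\Bigr)^{j}\,2^{3\ell j}\Bigl(\frac j{\delta m}\Bigr)^{1.05j}=\bigl(\alpha\,(j/m)^{0.05}\bigr)^j,
\]
where $\alpha$ depends only on $\ell$ and $\delta$. Choose $\eta\le\delta/10$ with $\alpha(10\eta)^{0.05}\le1/3$. Since $\sum_{j\ge1}3^{-j}<1$, we can fix an outcome in which
\begin{equation}\label{eq.sparse}
\text{any $j$ vertices, $1\le j\le10\eta m$, span fewer than $1.05j$ edges.}
\end{equation}

We now use induction on $|J|$, the empty case being trivial. Say that a check $\gamma$ is \emph{blocked at} $u\in J\cap\gamma$ if some non-backtracking walk of length $2$ or $4$ starts with the edge $u\gamma$ and ends in $J$, possibly at $u$.

Suppose that three checks are blocked at every $u\in J$. Take one witnessing walk for each of these $3|J|$ pairs. Their union is a subgraph with $j\le10|J|$ vertices. In it, the vertices of $J$ have degree at least $3$ and all others have degree at least $2$. It therefore has at least $j+|J|/2\ge1.05j$ edges, contrary to \eqref{eq.sparse}.

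So at some $u\in J$ at most two checks are blocked. For each colour $\nu$, choose a check $\gamma(u,\nu)\ni u$ of that colour that is not blocked at $u$. As there is no witnessing walk of length $2$, we have $\gamma(u,\nu)\cap J=\{u\}$. As there is none of length $4$, the set $\gamma(u,\nu)\setminus\{u\}$ is disjoint from every other check that meets $J$.

Choose the checks for $J\setminus\{u\}$ by induction. Each of them meets $J\setminus\{u\}$, and so differs from every $\gamma(u,\nu)$. The $\gamma(u,\nu)$ differ from one another in colour. Hence all the required sets are pairwise disjoint. \qed
\end{proof}

\begin{proposition}[Ternary Storage]\label{pro.store}
Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, and let $0<\varepsilon\le1$. There is $\eta>0$ such that, for all large $m$, there exist
\begin{itemize}
\item a dimension $d\le(1+\varepsilon)m\log_3|\Sigma|$,
\item a subcube $Q(x)\subseteq\{0,1\}^d$ for each $x\in\Sigma^m$,
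\item a vertex $y(x,J)\in Q(x)$ for each $x$ and each $J\subseteq[m]$ with $|J|\le\eta m$,
\end{itemize}
such that $y(x,J)\in Q(x')$ implies that $x$ and $x'$ agree on $J$.
\end{proposition}

\begin{proof}
Take $\Q$ and $\ell$ from Lemma~\ref{lem.inner}, and put $h=\lfloor\log|\Q|/\log|\Sigma|\rfloor$. Since $\log_3|\Q|=g-O(\log g)$, we can fix $g$ with $h\ge1$ and $g/h\le(1+\varepsilon/3)\log_3|\Sigma|$. Cut $x$ into $m'=\lceil m/h\rceil$ pieces of length $h$, padding the last. Encode the pieces injectively as $Q_1,\dots,Q_{m'}\in\Q$.

Apply Lemma~\ref{lem.batch} to $[m']$ with $\delta=\varepsilon/(9\ell)$, obtaining a constant $\eta'$, and put $\eta=\eta'/h$. For a check $\gamma$ of colour $\nu$, let $\pi_\gamma=\sum_{u\in\gamma}f_\nu(Q_u)$, summed in $\mathbb F_2^g$. Define
\[Q(x)=Q_1\times\dots\times Q_{m'}\times\prod_\gamma\{\pi_\gamma\}.\]
The ambient dimension is $gm'+3\ell g\lceil\delta m'\rceil=(1+\varepsilon/3)gm/h+O(1)$. This is within the bound for large $m$.

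Given $J$, let $J'\subseteq[m']$ index the pieces that meet $J$. Then $|J'|\le\eta'm'$, so we may choose checks $\gamma(u,\nu)$ for $J'$ as in Lemma~\ref{lem.batch}. By disjointness, there is a colouring $\chi:[m']\to[\ell]$ that gives colour $\nu$ to all of $\gamma(u,\nu)\setminus\{u\}$, for every $(u,\nu)\in J'\times[\ell]$. Let $y(x,J)$ consist of the vertices $f_{\chi(z)}(Q_z)$ for $z\in[m']$, followed by the $\pi_\gamma$.

Suppose $y(x,J)\in Q(x')$, where $x'$ has factors $Q'_z$. Then $x$ and $x'$ have the same parities $\pi_\gamma$. Moreover $f_{\chi(z)}(Q_z)$ lies in $Q'_z\cap R_{\chi(z)}$, so it equals $f_{\chi(z)}(Q'_z)$.

Now fix $u\in J'$ and a colour $\nu$. In the two sums defining $\pi_{\gamma(u,\nu)}$ for $x$ and $x'$, all terms with index other than $u$ agree. Hence $f_\nu(Q_u)=f_\nu(Q'_u)$. This holds for every $\nu$, so $Q_u=Q'_u$. \qed
\end{proof}

It remains to turn vertices into truth values of topics. Fix an agent $i$. The \emph{state} of a world $t$ is the pair $(X,v)$, where $v$ is the valuation of $t$ and $X\ni v$ is the set of valuations in $[t]_i$. It is defined by the formula
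\[\hat v\land\bigwedge_{u\in X}\neg\K_i\neg\hat u\land\bigwedge_{u\notin X}\K_i\neg\hat u.\]
Thus any map $\mu$ from states to $\{0,1\}^d$ is realized by $d$ topics of depth one. The $j$-th topic is the disjunction of the formulae defining the states whose $j$-th bit is $1$.

\begin{proposition}\label{pro.one}
For each agent $i$, some agenda of size at most $(1+o(1))2^n/\log_23$ preserves $\K_i\beta$ for all propositional $\beta$.
\end{proposition}

\begin{proof}
Use Proposition~\ref{pro.store} with $\Sigma=\{0,1\}$, $m=2^n$ and arbitrarily small $\varepsilon$. Identify each set $X$ of valuations with its indicator word, and put $\mu(X,v)=y(X,\{v\})$.

Let $Z$ be an $i$-class with valuation set $X$, and let $t$ have state $(X',v')$ and satisfy $\lambda(t)\in c(Z)$. On $Z$ the map $\mu$ takes values in the subcube $Q(X)$, so $y(X',\{v'\})\in Q(X)$. Hence $X$ and $X'$ agree at $v'$, which means $v'\in X$. Apply Corollary~\ref{cor.crit}. \qed
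\end{proof}

For clauses we use two published theorems. In both, $k$ is fixed.
\begin{itemize}
\item R\"odl \cite{Rodl}: for fixed $w\ge k$, the $k$-subsets of an $n$-set can be covered by $(1+o(1))\binom nk/\binom wk$ subsets of size $w$, as $n\to\infty$.
\item Balogh, Dong, Lidick\'y, Mani and Zhao \cite{BDLMZ}: the number of Boolean functions of $w$ variables that are conjunctions of $k$-clauses is $(1+o(1))2^{w+\binom wk}$, as $w\to\infty$. This was conjectured in \cite{BBL}, and the proof builds on \cite{DMZ}.
\end{itemize}

\begin{proposition}\label{pro.clause}
For fixed $k\ge2$ and each agent $i$, some agenda of size at most $(1+o(1))\binom nk/\log_23$ preserves $\K_i\beta$ for all $k$-clauses $\beta$.
\end{proposition}

\begin{proof}
Fix $0<\varepsilon\le1$. Let $\Sigma$ be the set of subsets of $\{0,1\}^w$ defined by conjunctions of $k$-clauses, where $w$ is fixed so large that $\log_2|\Sigma|\le(1+\varepsilon)\binom wk$. Cover the $k$-subsets of $P$ by $m=(1+o(1))\binom nk/\binom wk$ blocks of size $w$. Take $\eta,d,Q,y$ from Proposition~\ref{pro.store}, with positions indexed by the blocks.

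For a nonempty set $X$ of valuations, define $x^X\in\Sigma^m$ as follows. Its entry $x^X_B$ is the set of assignments to $B$ satisfying every $k$-clause over $B$ that is true throughout $X$.

A world would have to certify this entry on every block, which is too many. So we first publish a short list of members of $X$. Call a block $B$ \emph{new} for $v\in X$ if $v|_B$ differs from the restriction to $B$ of every listed valuation. Start with any member of $X$. While some $v\in X$ has more than $\eta m$ new blocks, add it to the list. There are only $2^wm$ pairs of a block and an assignment to it, so the process stops with at most $L=1+\lceil2^w/\eta\rceil$ entries.

Pad the list to length $L$ by repetition, and call it $\sigma(X)\in\{0,1\}^{Ln}$. For $v\in X$, the set $J(X,v)$ of blocks that are still new has size at most $\eta m$. Put
\[\mu(X,v)=\bigl(\sigma(X),\ y(x^X,J(X,v))\bigr).\]
Since $L$ is constant and $k\ge2$, the number of topics is
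\[Ln+d\le\bigl((1+\varepsilon)^2+o(1)\bigr)\tbinom nk/\log_23.\]

Let $Z$ be an $i$-class with valuation set $X$, and let $t$ have state $(X',v')$ and satisfy $\lambda(t)\in c(Z)$. On $Z$ the map $\mu$ takes values in the subcube $\{\sigma(X)\}\times Q(x^X)$. Hence $\sigma(X')=\sigma(X)$, and $x^{X'}$ agrees with $x^X$ on $J(X',v')$.

Let $\beta$ be a $k$-clause true throughout $X$, and let $B$ be a block containing its atoms. If $B\notin J(X',v')$, then $v'$ agrees on $B$ with a listed valuation, and that valuation belongs to $X$. If $B\in J(X',v')$, then $v'|_B\in x^{X'}_B=x^X_B$. In both cases $v'$ satisfies $\beta$. Corollary~\ref{cor.crit} applies, and $\varepsilon$ was arbitrary. \qed
\end{proof}

\section{A Practical Example: Seven Motions}\label{sec.exa}

\begin{example}
A council has voted on seven motions, and $p_j$ says that the $j$-th has passed. All $2^7$ outcomes occur in the model. A councillor knows only that the first motion cannot have passed without the second, that is, $p_1\to p_2$.
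\end{example}

She knows no literal, so with the empty agenda her subcube is $*******$. After the round trip she considers every outcome possible, and her knowledge is lost.

Suppose the chair wants an agenda that preserves every such constraint between two motions. The obvious choice has one topic for each $2$-clause, making $4\binom72=84$ topics. A better choice uses the seven triples
\[123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356,\]
which cover every pair once. Debating the eight outcomes on each triple takes $56$ topics and suffices by Proposition~\ref{pro.block}. For instance, the councillor now rejects both $p_1\land\neg p_2\land p_3$ and $p_1\land\neg p_2\land\neg p_3$, which restores her knowledge. Since $\kappa_2\binom72=56$, Proposition~\ref{pro.prop} shows that no shorter agenda of propositional topics will do.

\section{Knowledge vs. Agenda: The Price}\label{sec.main}

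For $r$ agents, let $\dep_r(n)$ be the least size of an agenda preserving all formulae of depth one. Let $\cl_r(n,k)$ be the least size of one preserving knowledge of $k$-clauses. We can now assemble the main result.

\begin{theorem}[Agenda Theorem]\label{the.main}
Let $k\ge2$ be fixed, and let $o(1)$ refer to $n\to\infty$.
\begin{enumerate}
\item If $r\ge2$ and $n\ge4$, then $\dep_r(n)=2^n$.
\item $\dep_1(n)=(1+o(1))2^n/\log_23$ and $\cl_1(n,k)=(1+o(1))\binom nk/\log_23$.
\item If $r$ is infinite, then $\cl_r(n,k)=(\kappa_k+o(1))\binom nk$. The same value is optimal for every $r$ if only propositional topics are allowed.
\item If $2\le r<\infty$ is fixed, then $\binom nk\le\cl_r(n,k)\le\bigl(\min\{r/\log_23,\kappa_k\}+o(1)\bigr)\binom nk$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Proposition~\ref{pro.exact} and from Proposition~\ref{pro.block} with $\mathcal B=\{P\}$. Item 2 follows from Propositions \ref{pro.count}, \ref{pro.one} and \ref{pro.clause}.

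In either setting of item 3, some $\K_a$ occurs in no topic, so Proposition~\ref{pro.prop} gives the lower bound. For the upper bound, apply Proposition~\ref{pro.block} to a R\"odl covering with $w=2k$. This uses $(1+o(1))4^k\binom nk/\binom{2k}k$ topics.

In item 4, the lower bound is in Proposition~\ref{pro.count}. For the upper bound, use either the agenda of item 3 or the union of the $r$ agendas given by Proposition~\ref{pro.clause}. \qed
\end{proof}

One might suspect that the cost is an artefact of the ultrafilter construction. After all, $\N_g$ has an argument for every nonempty set of worlds, and a cleverer method might extract more from it. Our last theorem shows that most of the cost is unavoidable.

\begin{definition}[Reverse Generation]
A reverse generation is any rule assigning a pointed epistemic model to the data $(\N_g,\{s\},\lambda(s))$, such that the formulae true at the output do not change when $(\N_g,\{s\})$ is replaced by an isomorphic copy.
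\end{definition}

The ultrafilter construction is one such rule. A general rule may count arguments, and it is told the truth values of all atoms and topics at $s$. Preservation is defined as before, with the output of the rule in place of $(\M_{gg},\tau(s))$.

\begin{theorem}\label{the.any}
Let $r$ be finite. If $T$ preserves depth one under some reverse generation, then $|T|\ge\frac r{r+1}(2^n-2)$. If $T$ preserves knowledge of $k$-clauses under some reverse generation, then $|T|\ge\frac r{r+1}\binom nk$.
\end{theorem}

\begin{proof}
Use the test model for $\X=\X_{\rm all}$ or $\X=\X_k$, respectively. Every member of $\X$ contains $\mathbf1$. So each $\vec X\in\X^I$ has a world $s_{\vec X}=(\vec X,j)$ with valuation $\mathbf1$.

Define the \emph{signature} of $s=s_{\vec X}$ to be $\lambda(s)$ together with the subcubes $c([s]_i)$, $i\in I$. Each of these subcubes contains $\lambda(s)$ and has $*$ at every atom. It is therefore determined by $\lambda(s)$ and its set of starred topics. Hence there are at most $2^{(r+1)|T|}$ signatures.

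We claim that the signature determines $(\N_g,\{s\})$ up to isomorphism. The set $\W$ and the attack relations do not depend on $s$. Define the \emph{type} of an argument $U$ to be the pair $(c(U),\{i\mid U\in G(i)\})$. For a subcube $Q$ and a nonempty $J\subseteq I$, consider the number of arguments $U$ with $c(U)\subseteq Q$ that lie in $G(i)$ for all $i\in J$. It is zero unless $Q$ contains $c([s]_i)$ for all $i\in J$, and in that case it equals
\[2^{\,|\lambda^{-1}(Q)|-|\bigcup_{i\in J}[s]_i|}.\]
Here
\[\Bigl|\bigcup_{i\in J}[s]_i\Bigr|=2^n\bigl(|\X|^r-(|\X|-1)^{|J|}|\X|^{r-|J|}\bigr)\]
does not depend on $s$. For $J=\emptyset$ the number does not depend on $s$ either. So the signature determines all these numbers, and by M\"obius inversion it determines the number of arguments of each type.

Thus, if $s$ and $s'$ have the same signature, there is a type-preserving bijection between their argument models. It may be chosen to send $\{s\}$ to $\{s'\}$, since both have type $(\{\lambda(s)\},\emptyset)$. It preserves availability by definition and attacks by \eqref{eq.att}. This proves the claim.

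If $\vec X\ne\vec X'$, then $s_{\vec X}$ and $s_{\vec X'}$ disagree on some formula $\K_i\beta$ that must be preserved. By the claim, their signatures differ. Hence $2^{(r+1)|T|}\ge|\X|^r$, which gives both bounds. \qed
\end{proof}

\section{Further Discussion}\label{sec.dis}

\subsection{Higher-Order Knowledge}\label{sub.high}

With one agent, every formula is S5-equivalent to one of depth one \cite{MH}. Both $\M$ and $\M_{gg}$ are S5 models. So $\dep_1(n)$ is also the price of a Duality Theorem for the entire language.

With two agents, no agenda preserves $\K_b\K_ap$. Take worlds $s,t,u$, with $p$ false only at $u$. Let the $a$-classes be $\{s\},\{t,u\}$ and the $b$-classes be $\{s,t\},\{u\}$. Then $\K_b\K_ap$ fails at $s$. But $G(b)\subseteq G(a)$, so $E'(a)\subseteq E'(b)$, and $\K_bp\to\K_b\K_ap$ is valid in $\M_{gg}$. By Lemma~\ref{lem.nf}, $\K_bp$ holds at $\tau(s)$, and hence so does $\K_b\K_ap$. Thus further topics alone cannot remove the restriction on the language altogether.

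\subsection{Facts vs. Introspection}

Since $\kappa_k\sim\sqrt{\pi k}$, the best propositional agenda for $k$-clauses is much shorter than the list of all $2^k\binom nk$ clauses. A constant of the same order appears in the bound $2^{\sqrt{\pi(k+1)}\binom nk}$ of Bollob\'as, Brightwell and Leader on the number of $k$-SAT functions \cite{BBL}. For counting functions, that constant has since been lowered to $1$ \cite{BDLMZ}. Proposition~\ref{pro.prop} shows that it cannot be lowered below $\kappa_k$ for propositional agendas. A single agent who may debate her own knowledge does reach the counting bound, and thereby saves a factor $\kappa_k\log_23$, which is unbounded in $k$.

\subsection{Other Attack Relations}

Wang and Fujieda also consider weak and strong attack relations \cite[Sect.~3]{WF}. For these too, whether $V$ attacks $U$ depends only on $c(U)$ and $c(V)$. The proof of Theorem~\ref{the.any} uses nothing else about attacks, so the theorem holds for both variants.

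\section{Concluding Remarks}\label{sec.con}

The Duality Theorem of \cite{WF} extends to all formulae of depth one, at a cost of exactly $2^n$ topics when there are several agents and $n\ge4$. For a single agent the cost drops asymptotically by a factor of $\log_23$ and no further. With $r$ agents, $r$ finite, a different reverse generation could bring it no lower than $\frac r{r+1}(2^n-2)$.

Two constants remain undetermined: the one in item 4 of Theorem~\ref{the.main}, which for two agents lies between $1$ and $2/\log_23<1.27$, and the best one for arbitrary reverse generations. We have also counted only topics, not their lengths. The single-agent agendas are found by the probabilistic method and may contain very long formulae. We do not know whether short formulae can attain the same bounds.

\end{document}
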